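# ASYMPTOTIC OPTIMALITY IN EMPIRICAL BAYES ESTIMATION PROBLEMS: NECESSARY AND SUFFICIENT CONDITIONS FOR PROPER FAMILIES

Claude

*Autonomous unpublished manuscript*

We determine when a function $\lambda(\theta)$ has an asymptotically optimal empirical Bayes estimator under squared error. The family of densities is assumed to be *proper*: it depends continuously in $L^1$ on a parameter in a locally compact space, and its mass escapes when the parameter does. Let $W$ be a lower semicontinuous weight. An estimator that is asymptotically optimal at every prior with $\int W\,dG<\infty$ exists if and only if $\lambda$ is of Baire class one, some rule has risk $O(W)$, and the marginal density determines the Bayes rule. Given such a rule, the other two conditions amount to a limiting form of Tweedie's formula. For continuous one-parameter exponential families we also settle the class $\int\lambda^2dG<\infty$ for every Borel $\lambda$. For a compact parameter space and bounded $\lambda$, we determine when some rate of convergence holds at every prior. An example shows that properness cannot be dropped.

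*AMS 2020 subject classifications.* Primary 62C12; Secondary 62G20, 26A21.

*Key words and phrases.* Empirical Bayes estimation, asymptotically optimal, Tweedie's formula, Baire class, identifiability, rate of convergence.

**1. Introduction.** Let $f_\theta(x)$, $\theta\in\Theta$, be jointly measurable densities with respect to a $\sigma$-finite measure $\nu$, on a sample space whose $\sigma$-field is countably generated. Let $\Theta$ be a metric space and $\lambda$ a real Borel function on it. A rule $d$ for estimating $\lambda(\theta)$ has risk $R(d,\theta)=E_\theta\{d(X)-\lambda(\theta)\}^2$. For a finite signed measure $\mu$ on $\Theta$ write, where the integrals exist,
$$f_\mu=\int f_\theta\,d\mu(\theta),\qquad g_\mu=\int\lambda(\theta)f_\theta\,d\mu(\theta).$$
The Bayes risk of a prior $G$ is $B(G)=\inf_d\int R(d,\theta)\,dG$. When finite, it is attained by $d_G=g_G/f_G$, and
$$\int R(d,\theta)\,dG-B(G)=\int(d-d_G)^2f_G\,d\nu. \tag{1.1}$$

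In the empirical Bayes problem $G$ is unknown, and independent observations $x_1,\dots,x_n$ with density $f_G$ are available. An estimator $d_n(x)=d_n(x_1,\dots,x_n;x)$ has overall risk
$$B_n(G)=E_G\int R(d_n,\theta)\,dG(\theta). \tag{1.2}$$
Following Robbins (1956, 1964), we call $\{d_n\}$ *asymptotically optimal* (a.o.) on a class of priors if $B_n(G)\to B(G)<\infty$ for each $G$ in the class.

The known conditions for this property are sufficient ones. The general theorem of Robbins (1964) requires the supremum of the loss over the actions to be integrable, which excludes squared error with unbounded $\lambda$; see also Deely and Zimmer (1976). Rutherford and Krutchkoff (1969) obtained optimality up to $\varepsilon$ under a moment bound. Particular problems were treated by Johns (1957), Singh (1979), Datta (1991) and Zhang (1997), among others. Greenshtein and Ritov (2026) consider priors that are not identified. Sharp rates for normal and Poisson means, and for smooth functions of them, are given by Polyanskiy and Wu (2021), Chen and Wu (2026), Kang, Polyanskiy and Teh (2026) and Liu (2026).

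Lin (1975) posed the problem for a measurable $\lambda$ in a continuous exponential family, with $\int\lambda^2dG<\infty$. He obtained polynomial rates, under further conditions, by assuming a formula of Tweedie's type,
$$g_G(x)=\sum_{t=0}^m w_t(x)f_G^{(t)}(x). \tag{1.3}$$
Torres (2026) studies when exact formulas of this kind exist. We ask instead which $\lambda$ can be estimated at all, and how much of (1.3) is necessary.

For a Borel weight $W:\Theta\to[1,\infty)$ let
$$\mathscr G_W=\Big\{G:\int W\,dG<\infty\Big\}.$$
The choice $W=1$ gives all priors, and $W=1+\lambda^2$ gives Lin's class. Write $\|\cdot\|$ both for the norm of $L^1(\nu)$ and for total variation. We call the family *proper* if

(P1) $\Theta$ is locally compact and separable, and $\theta\mapsto f_\theta$ is continuous in $L^1(\nu)$;

(P2) there are sets $K_i$ increasing to the sample space such that each function $\theta\mapsto P_\theta(K_i)$ vanishes at infinity.

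Condition (P2) is automatic for compact $\Theta$. Location families, scale families and continuous one-parameter exponential families on their full parameter spaces are proper. The family is *identifiable* if $f_\mu=0$ implies $\mu=0$; this is not assumed unless stated. A function is of *Baire class one* if it is a pointwise limit of continuous functions.

Section 2 defines the estimators. Section 3 gives necessary and sufficient conditions for an a.o. sequence to exist on $\mathscr G_W$. They cover every proper family when $W$ is lower semicontinuous, and continuous exponential families for every Borel $W\ge1+\lambda^2$. Section 4 treats rates when $\Theta$ is compact and $\lambda$ is bounded. Examples are in Section 5.

The connection between consistency and Baire classes goes back to Le Cam and Schwartz (1960); see also Dembo and Peres (1994). The convexity argument in Theorem 3.1 adapts one used for Baire class one functionals on Banach spaces, as in Odell and Rosenthal (1975). The duality in Section 4 is of the kind used by Polyanskiy and Wu (2019).

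**2. Empirical Bayes estimations.** Suppose that (1.3) holds for all priors, with smooth coefficients, and that $\psi$ is smooth with compact support. Integration by parts gives
$$E_\theta\varphi=\lambda(\theta)E_\theta\psi,\qquad \varphi=\sum_t(-1)^t(w_t\psi)^{(t)}. \tag{2.1}$$
In this form the assumption makes sense in any family. Our estimators use approximate solutions of (2.1).

Fix finite measurable partitions $\mathscr A_1,\mathscr A_2,\dots$ of the sample space, each refining its predecessor, which together generate the $\sigma$-field. Let $\mathscr A_j$ have $m_j$ cells and put $\delta_j=1/(jm_j)$. Suppose we are given a starting rule $d_0$ and statistics $\varphi_{j,A}$, $A\in\mathscr A_j$, with $|\varphi_{j,A}|\le M_j$. Let $j=j(n)\to\infty$ so slowly that $M_j^2/(n\delta_j^4)\to0$, and set
$$d_n(x)=d_0(x)+\frac{\sum_{i=1}^n\varphi_{j,A}(x_i)}{\sum_{i=1}^n1_A(x_i)+n\delta_j},\qquad x\in A\in\mathscr A_j. \tag{2.2}$$
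Like the estimators of Robbins and Lin, this uses a ratio of linear statistics whose denominator is kept away from zero. No prior is estimated.

We shall require bounded measurable functions $\rho_j(\theta,x)$ such that
$$\big|E_\theta\varphi_{j,A}-E_\theta\{\rho_j(\theta,X)1_A(X)\}\big|\le\delta_jW(\theta)\qquad\text{for all }j,\ A\in\mathscr A_j,\ \theta, \tag{2.3}$$
and such that, for each $G\in\mathscr G_W$,
$$E_G\{\rho_j(\theta,X)\mid X\}\to d_G(X)-d_0(X)\qquad\text{in mean square}. \tag{2.4}$$
The next section shows that, in the settings described above, these requirements can be met whenever any a.o. sequence exists.

**3. Asymptotic optimality.** We begin with two lemmas.

LEMMA 3.1. *If $B(G)<\infty$ on $\mathscr G_W$, and (2.3) and (2.4) hold, then (2.2) is a.o. on $\mathscr G_W$.*

PROOF. Fix $G\in\mathscr G_W$ and work in $L^2(f_G)$. Put $u=d_G-d_0$, $p_A=P_G(A)$ and $a_A=E_G\{\rho_j1_A\}$.

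The step function $u_j$ with values $a_A/p_A$ is the conditional expectation, given $\mathscr A_j$, of the left side of (2.4). By (2.4) and martingale convergence, $u_j\to u$. The step function $s_j$ with values $\delta_j/(p_A+\delta_j)$ lies in $[0,1]$ and has mean at most $m_j\delta_j=1/j$. Hence $(1-s_j)u_j\to u$. The values of $(1-s_j)u_j$ are $a_A/(p_A+\delta_j)$.

Now replace $a_A$ by $E_G\varphi_{j,A}$ in these values. By (2.3), the squared norm of the change is at most
$$\sum_A\frac{p_A\delta_j^2}{(p_A+\delta_j)^2}\Big(\int W\,dG\Big)^2\le\frac1j\Big(\int W\,dG\Big)^2.$$
Finally, the ratio in (2.2) differs from $E_G\varphi_{j,A}/(p_A+\delta_j)$ by at most
$$\delta_j^{-1}\Big|n^{-1}\sum_i\varphi_{j,A}(x_i)-E_G\varphi_{j,A}\Big|+M_j\delta_j^{-2}\Big|n^{-1}\sum_i1_A(x_i)-p_A\Big|.$$
The mean square of this bound is at most $4M_j^2/(n\delta_j^4)$. The lemma follows from (1.1). ∎

Let $C_0(\Theta)$ be the space of continuous functions vanishing at infinity. Let $V$ consist of the functions $\theta\mapsto E_\theta\varphi$, where $\varphi$ is bounded and vanishes outside some $K_i$. For a proper family, $V\subset C_0(\Theta)$.

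LEMMA 3.2. *Let the family be proper and $W$ lower semicontinuous. Every linear functional on $C_0(\Theta)$ that is continuous for the norm $|u|_W=\sup|u|/W$ is given by a signed measure $\mu$ with $\int W\,d|\mu|<\infty$. If it vanishes on $V$, then $f_\mu=0$ a.e.*

PROOF. Let the functional have norm $c$. Since $W\ge1$, it is continuous for the supremum norm, and the Riesz theorem gives $\mu$. For continuous $w$ with compact support and $0\le w\le W$,
$$\int w\,d|\mu|=\sup_{|u|\le w}\int u\,d\mu\le c.$$
Such functions increase to $W$ along a sequence, which proves the first assertion. For the second, take $\varphi=1_{K_i}\operatorname{sgn}f_\mu$. ∎

We can now state the main result.

THEOREM 3.1. *Let the family be proper and $W$ lower semicontinuous. The following are equivalent.*

(a) *Some sequence of estimators is a.o. on $\mathscr G_W$.*

(b) *These three conditions hold:*

- (i) *$\lambda$ is of Baire class one;*
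- (ii) *there are a rule $d_0$ and a constant $c>0$ with $R(d_0,\theta)\le cW(\theta)$ for all $\theta$;*
- (iii) *if $G,H\in\mathscr G_W$ and $f_G=f_H$, then $d_G=d_H$ almost surely under $f_G$.*

(c) *There is a rule $d_0$ as in* (ii) *with the following property. For every bounded measurable $\psi$ there are bounded statistics $\varphi_k$ such that $\sup_{k,\theta}|E_\theta\varphi_k|/W(\theta)<\infty$ and*
$$E_\theta\varphi_k\to E_\theta\big[\{\lambda(\theta)-d_0(X)\}\psi(X)\big]\qquad\text{for every }\theta. \tag{3.1}$$

*When these hold, a sequence of the form* (2.2) *is a.o. on $\mathscr G_W$.*

With $d_0=0$, (3.1) is (2.1) in the limit. In this sense Lin's assumption is necessary.

PROOF. Write $[y]_k$ for $y$ truncated to $[-k,k]$.

*Proof that* (a) *implies* (b). If $f_G=f_H$, the data have the same law under $G$ and $H$. By (1.1), $d_n$ then converges to both $d_G$ and $d_H$ in the same $L^2$ space. This gives (iii).

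Under the prior concentrated at $\theta$, the expectation of $[d_n(x_1,\dots,x_n;X)]_n$ tends to $\lambda(\theta)$. This expectation is continuous in $\theta$ by (P1). This gives (i).

For (ii), note that $\mathscr G_W$ is complete in the metric $\int W\,d|G-H|$. Each $B_n$ is lower semicontinuous in this metric, since truncating the loss produces continuous functions increasing to $B_n$. The closed sets $\{B_n\le M\}$, with $n,M$ integers, cover $\mathscr G_W$. By Baire's theorem one of them contains a ball, with center $G_0$, say.

Let $e_\theta$ denote the unit mass at $\theta$. There is $\delta\in(0,\frac12]$ such that, for every $\theta$, the prior
$$G_\theta=(1-\varepsilon)G_0+\varepsilon e_\theta,\qquad\varepsilon=\delta/W(\theta),$$
lies in the ball. Since $f_{G_\theta}\ge f_{G_0}/2$ and $G_\theta\ge\varepsilon e_\theta$,
$$M\ge B_n(G_\theta)\ge2^{-n}\varepsilon\,E_{G_0}R(d_n,\theta).$$
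Define $d_0(x)=E_{G_0}d_n(x_1,\dots,x_n;x)$ where this converges absolutely, and $d_0(x)=0$ elsewhere. The last display shows that it converges $P_\theta$-almost surely for each $\theta$. Jensen's inequality gives $R(d_0,\theta)\le2^nMW(\theta)/\delta$.

*Proof that* (b) *implies* (a) *and* (c). Put $r(\theta,x)=\lambda(\theta)-d_0(x)$. We first approximate $r$ by functions continuous in $\theta$, keeping control of their second moments.

Choose continuous $\lambda_k\to\lambda$ and continuous $W_k\uparrow W$ with $W_k\ge1$. Choose continuous $\chi_k:\Theta\to[0,1]$ with compact support, equal to 1 at each point for all large $k$. Set
$$s_k(\theta,x)=[\lambda_k(\theta)-d_0(x)]_k,\qquad v_k(\theta)=E_\theta s_k(\theta,X)^2,$$
$$r_k(\theta,x)=\chi_k(\theta)\Big\{\frac{2cW_k(\theta)}{\max(v_k(\theta),2cW_k(\theta))}\Big\}^{1/2}s_k(\theta,x).$$
The function $v_k$ is continuous. So $r_k$ is bounded, continuous in $\theta$, and zero for $\theta$ outside a compact set. For fixed $\theta$,
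$$E_\theta(s_k-r)^2\le2(\lambda_k-\lambda)^2+2E_\theta([r]_k-r)^2\to0.$$
Hence $v_k\to R(d_0,\theta)\le cW$, and $r_k=s_k$ at this $\theta$ for large $k$. Thus
$$E_\theta r_k^2\le2cW(\theta),\qquad E_\theta(r_k-r)^2\to0. \tag{3.2}$$

Next let $\psi_1,\dots,\psi_m$ be bounded and measurable, let $\eta>0$, and let $j\ge1$. We claim that there are a finite convex combination $\rho$ of the $r_k$, $k\ge j$, and bounded statistics $\varphi_1,\dots,\varphi_m$ with
$$|E_\theta\varphi_i-E_\theta(\rho\psi_i)|\le\eta W(\theta)\qquad\text{for all }i,\theta. \tag{3.3}$$

The functions $u_{k,i}(\theta)=E_\theta(r_k\psi_i)$ belong to $C_0(\Theta)$. If the claim fails, the convex hull of the vectors $(u_{k,i})_{i\le m}$, $k\ge j$, is at positive distance from $V^m$ in the norm $\max_i|\cdot|_W$. By the Hahn–Banach theorem and Lemma 3.2, there are measures $\mu_i$ with $\int W\,d|\mu_i|<\infty$ and $f_{\mu_i}=0$ such that
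$$\inf_{k\ge j}\ \sum_i\int u_{k,i}\,d\mu_i>0. \tag{3.4}$$

Since $f_{\mu_i}=0$, the positive and negative parts of $\mu_i$ have equal mass. Unless they vanish, they are the same multiple of two priors in $\mathscr G_W$ with a common marginal. Condition (iii) therefore gives $\int r(\theta,x)f_\theta(x)\,d\mu_i(\theta)=0$ a.e. By (3.2) and dominated convergence,
$$\int u_{k,i}\,d\mu_i\to\int E_\theta(r\psi_i)\,d\mu_i=0.$$
This contradicts (3.4) and proves the claim.

Any sequence $\rho_j$ of convex combinations of the $r_k$, $k\ge j$, again satisfies (3.2). Taking a single $\psi$ and $\eta=1/j$ in (3.3) proves (c).

Now take for the $\psi_i$ the indicators of the cells of $\mathscr A_j$, and take $\eta=\delta_j$. This gives (2.3). By (3.2), (ii) and dominated convergence, $\int E_\theta(\rho_j-r)^2dG\to0$ for $G\in\mathscr G_W$. Conditioning on $X$ gives (2.4). Lemma 3.1 proves (a) and the final assertion.

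*Proof that* (c) *implies* (b). With $\psi=1$, the continuous functions $E_\theta\varphi_k+E_\theta[d_0]_k$ converge to $\lambda$. For general $\psi$ and $G\in\mathscr G_W$, dominated convergence gives
$$\int\varphi_kf_G\,d\nu\to\int\psi\,(d_G-d_0)f_G\,d\nu.$$
The left side depends only on $f_G$, so (iii) holds. ∎

COROLLARY 3.1.1. *Let the family be proper and identifiable, let $\lambda$ be continuous, and let $d_0$ be any rule whose risk is finite at every $\theta$. Then one sequence of estimators is a.o. at every prior with $\int R(d_0,\theta)\,dG<\infty$. In particular, one sequence is a.o. at every prior with $\int\lambda^2dG<\infty$.*

PROOF. By Fatou's lemma, $W=1+R(d_0,\cdot)$ is lower semicontinuous. For the last assertion take $d_0=0$. ∎

No restriction on the growth of $\lambda$ is needed, and no bound on a moment has to be known.

COROLLARY 3.1.2. *Let the family be proper and identifiable. A sequence that is a.o. at every prior exists if and only if $\lambda$ is of Baire class one and the component problem has finite minimax risk. For $\lambda=1_S$, it exists if and only if $S$ is both an $F_\sigma$ set and a $G_\delta$ set.*

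PROOF. Take $W=1$. The second statement is the classical description of the indicators of Baire class one. ∎

Thus posterior probabilities of points and of intervals, such as the local false discovery rate, can be learned at every prior. For the related problem of estimating the prior mass at zero in the normal model, see Jin (2008).

The next corollary needs no identifiability. It applies, for example, to errors whose characteristic function has compact support.

COROLLARY 3.1.3. *Let $f_\theta(x)=k(x-\theta)$, $\theta\in\mathbb R$, where $k$ is any probability density, and let $\lambda(\theta)=\theta$. A sequence that is a.o. at every prior exists if and only if $k$ has finite variance.*

PROOF. The family is proper. If the variance is finite, (ii) holds with $W=1$ and $d_0(x)=x$. Suppose that $k*\mu=0$. On the open set where the Fourier transform $\hat\mu$ is nonzero, $\hat k$ vanishes, and so does $\hat k'$. Hence $\hat k'\hat\mu=0$ everywhere, and $\int(x-\theta)k(x-\theta)\,d\mu(\theta)=0$ a.e. This gives (iii).

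Conversely, consider the uniform prior on $[-T,T]$. The observations with $|x|\le T/2$ contribute at least
$$\frac12\inf_c\int_{|z|\le T/2}(z-c)^2k(z)\,dz$$
to its Bayes risk. If the variance is infinite, this tends to infinity with $T$, so (ii) fails. ∎

We turn to Lin's setting, where the weight $1+\lambda^2$ need not be lower semicontinuous. Let $\nu$ be Lebesgue measure and
$$f_\theta(x)=h(x)\beta(\theta)e^{-\theta x},\qquad\theta\in\Theta. \tag{3.5}$$
Here $h\ge0$ is merely measurable. The set $\Theta$ is a nondegenerate interval, closed relative to the natural parameter space. The sample space is the interior $I$ of the convex hull of the support of $h(x)\,dx$. After a translation we may suppose that $0\in I$.

LEMMA 3.3. *The family* (3.5) *is proper and identifiable, and $\beta$ is bounded.*

PROOF. Dominated convergence shows that $\beta$ is continuous, and Scheffé's theorem gives (P1). Let $K\subset I$ be a compact interval. For some $\eta>0$, the measure $h(x)\,dx$ has positive mass on each side of $K$ at distance at least $\eta$. It follows that
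$$\beta(\theta)e^{-\theta x}\le C_Ke^{-\eta|\theta|},\qquad x\in K. \tag{3.6}$$
In particular $\beta$ is bounded. If $\theta$ approaches a finite point outside the natural parameter space, then $\beta(\theta)\to0$ by Fatou's lemma. Together with (3.6), this proves (P2).

By (3.6), $\int\beta(\theta)e^{-\theta z}d\mu(\theta)$ is analytic for $\operatorname{Re}z\in I$. If $f_\mu=0$, this function vanishes on a real set of positive measure, and hence identically. Uniqueness of Fourier transforms gives $\mu=0$. ∎

Let $w$ be the lower semicontinuous envelope of $W$:
$$w(\theta)=\lim_{\eta\downarrow0}\ \inf_{|\theta'-\theta|<\eta}W(\theta').$$
For interior points $a<b$ of $\Theta$, put $f_*=f_a+f_b$ and
$$J_{a,b}(\theta)=\frac1{w(\theta)}\int\frac{f_\theta^2}{w(\theta)f_*+f_\theta}\,dx. \tag{3.7}$$
The integral is at most 1. By the Cauchy–Schwarz inequality it is at least $1/(2w+1)$. Hence
$$\frac1{3w^2}\le J_{a,b}\le\frac1w. \tag{3.8}$$

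THEOREM 3.2. *In the family* (3.5), *let $\lambda$ and $W\ge1+\lambda^2$ be arbitrary Borel functions. A sequence that is a.o. on $\mathscr G_W$ exists if and only if $\lambda$ is of Baire class one and, for some interior points $a<b$ of $\Theta$,*
$$\sup_\theta\lambda(\theta)^2J_{a,b}(\theta)<\infty. \tag{3.9}$$
*In that case a sequence of the form* (2.2), *with $d_0=0$, is a.o.*

PROOF. *Necessity.* The proof of (i) in Theorem 3.1 did not use semicontinuity of $W$. So only (3.9) has to be shown.

For integers $M$, let $F_M$ be the set of $G\in\mathscr G_W$ such that $E_G\int d_n^2f_G\,dx\le M$ for all $n\ge M$. By Fatou's lemma, if $G_t\in F_M$, $H\in\mathscr G_W$ and $\|f_{G_t}-f_H\|\to0$, then $H\in F_M$. By (1.1),
$$E_G\int d_n^2f_G\,dx\to\int d_G^2f_G\,dx\le\int\lambda^2dG<\infty.$$
Thus the $F_M$ cover $\mathscr G_W$, and $\int d_H^2f_H\,dx\le M$ for $H\in F_M$.

Apply Baire's theorem to the priors in $\mathscr G_W$ carried by the interior of $\Theta$. They form a complete space for the metric $\int W\,d|G-H|$, so some $F_M$ contains a ball of this space. By density, we may take its center $G_0$ to be supported in an interval $[a,b]$ interior to $\Theta$. Then $f_{G_0}\le Cf_*$.

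Fix an interior point $\theta$, and choose $\theta_t\to\theta$ with $W(\theta_t)\to w(\theta)$. Put $\varepsilon=\delta/w(\theta)$. If $\delta$ is small enough, independently of $\theta$, the priors $(1-\varepsilon)G_0+\varepsilon e_{\theta_t}$ lie in the ball for large $t$. Their marginals converge to that of
$$H=(1-\varepsilon)G_0+\varepsilon e_\theta.$$
Therefore $H\in F_M$, although $H$ may lie far outside the ball.

Now $\varepsilon\lambda(\theta)f_\theta=d_Hf_H-(1-\varepsilon)g_{G_0}$ and $f_H\ge(1-\varepsilon)f_{G_0}$. It follows that
$$\lambda(\theta)^2\int\frac{\varepsilon^2f_\theta^2}{f_H}\,dx\le2M+2\int\lambda^2dG_0.$$
Since $f_H\le Cf_*+f_\theta/w(\theta)$, the integral on the left is at least a fixed positive multiple of $J_{a,b}(\theta)$. This proves (3.9) on the interior. There are at most two further points, and $\lambda^2J_{a,b}$ is finite at each.

*Sufficiency.* Put $U=J_{a,b}^{-1/2}$, so that $|\lambda|\le CU$. The right side of (3.7) is jointly continuous in $\theta$ and in the value of $w$, and it decreases in that value. Hence $U$ is positive and lower semicontinuous. By (3.8), $U\le\sqrt3\,w$.

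Fix $G\in\mathscr G_W$ and put $S(x)=\int U(\theta)f_\theta(x)\,dG(\theta)$. We show that
$$\int S^2/f_G\,dx<\infty. \tag{3.10}$$
Let $m=\int w\,dG$. The Cauchy–Schwarz inequality gives
$$S^2\le(mf_*+f_G)\int\frac{U^2f_\theta^2}{wf_*+f_\theta}\,dG.$$
By (3.7), it follows that
$$\int\frac{S^2}{mf_*+f_G}\,dx\le\int U^2wJ_{a,b}\,dG=m. \tag{3.11}$$

Consider the half-line $x\ge0$, on which $f_*$ is bounded by a multiple of $f_a$. If $G\{\theta\le a\}>0$, then $f_G$ is bounded below by a positive multiple of $f_a$ there. In that case (3.11) controls this half of (3.10).

Otherwise let $\theta_0\ge a$ be the least point of the support of $G$, and choose $\eta>0$ with $a-\eta\in\Theta$. Since $\beta$ is bounded and $\int U\,dG<\infty$, there are positive constants $C_1,c_1$ such that, for $x\ge0$,
$$S(x)\le C_1h(x)e^{-\theta_0x},\qquad f_G(x)\ge c_1h(x)e^{-(\theta_0+\eta)x}.$$
Thus $S^2/f_G$ is at most a multiple of the integrable function $h(x)e^{-(a-\eta)x}$. The half-line $x<0$ is treated in the same way, with $b$ in place of $a$. This proves (3.10).

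Choose continuous $\lambda_j\to\lambda$, continuous nonnegative $U_j\uparrow U$, and cutoffs $\chi_j$ as before. Let $\rho_j(\theta)$ be $\chi_j(\theta)$ times the truncation of $\lambda_j(\theta)$ at $\pm2CU_j(\theta)$. Then $\rho_j\in C_0(\Theta)$, $\rho_j\to\lambda$ pointwise, and $|\rho_j|\le2CU$.

By dominated convergence, $E_G(\rho_j\mid X)\to d_G(X)$ almost surely. These variables are bounded by $2CS/f_G$, which is square integrable by (3.10). So (2.4) holds with $d_0=0$.

By Lemma 3.3, Lemma 3.2 with weight 1, and the Hahn–Banach theorem, $V$ is uniformly dense in $C_0(\Theta)$. Approximating $\rho_j(\theta)P_\theta(A)$ by an element of $V$ gives (2.3). Lemma 3.1 completes the proof. ∎

COROLLARY 3.2.1. *In Theorem* 3.2, *suppose that $\Theta$ is a compact interval interior to the natural parameter space. Then an a.o. sequence exists on $\mathscr G_W$ if and only if $\lambda$ is of Baire class one and $|\lambda|/w$ is bounded.*

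PROOF. Necessity follows from (3.8). For sufficiency, take $a$ and $b$ close to the ends of $\Theta$. On $[a,b]$ we have $f_\theta\le Cf_*$. For $\theta<a$, the integral $\int f_\theta^2/f_a\,dx$ is bounded, because $2\theta-a$ stays in a compact part of the natural parameter space. The case $\theta>b$ is similar. Hence $J_{a,b}\le C'/w^2$. ∎

**4. Rates of convergence.** In this section $\Theta$ is compact, (P1) holds, and $|\lambda|\le1$. Lin's rates are statements about a fixed prior, with constants that may depend on it. We show that even such statements, if they hold at every prior, force (2.1) to be solvable with a uniformly small error.

Measure that error by
$$\tau(M)=\sup_{|\psi|\le1}\ \inf_{|\varphi|\le M}\ \sup_\theta|E_\theta\varphi-\lambda(\theta)E_\theta\psi|.$$
The ball $\{|\varphi|\le M\}$ is weak* compact in $L^\infty(\nu)$. The minimax theorem therefore gives
$$\tau(M)=\sup_{\|\mu\|\le1}\{\|g_\mu\|-M\|f_\mu\|\}. \tag{4.1}$$
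Define also
$$\varepsilon_n=\inf_\Gamma\Big[\sup_G\min_{H\in\Gamma}\|f_G-f_H\|+\{n^{-1}\log(2|\Gamma|)\}^{1/2}\Big],$$
where $\Gamma$ ranges over finite sets of priors. The marginals form a compact subset of $L^1(\nu)$, so $\varepsilon_n\to0$.

THEOREM 4.1. *Under the assumptions of this section, the following hold.*

(a) *If some sequence of estimators has $B_n(G)-B(G)=O(r_n)$ at every prior $G$, then $\tau(2n+3)=O(r_n^{1/2})$.*

(b) *There are estimators such that, with an absolute constant $C$,*
$$\sup_G\{B_n(G)-B(G)\}\le C\inf_{M\ge1}\{\tau(M)+M\varepsilon_n\}.$$

PROOF. (a) We may truncate so that $|d_n|\le1$. Put $L_n(G)=E_G\|d_nf_G-g_G\|$. This is continuous in total variation, and by (1.1) it is at most $\{B_n(G)-B(G)\}^{1/2}$.

By Baire's theorem there are $K$, $G_0$ and $\delta\in(0,1]$ such that $L_n(G)\le Kr_n^{1/2}$ whenever $n\ge K$ and $\|G-G_0\|\le2\delta$. For any two priors, the laws of the data are at distance at most $n\|f_G-f_H\|$ in $L^1$. Since $0\le\|d_nf_H-g_H\|\le2$, we obtain
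$$\|g_G-g_H\|\le L_n(G)+L_n(H)+(n+1)\|f_G-f_H\|.$$

Given $\|\mu\|\le1$, apply this to the two priors $G_0+\delta\{\mu^\pm-\mu^\pm(\Theta)G_0\}$. Their difference is $\delta\{\mu-\mu(\Theta)G_0\}$, and $|\mu(\Theta)|\le\|f_\mu\|$. Hence
$$\|g_\mu\|\le(2K/\delta)r_n^{1/2}+(2n+3)\|f_\mu\|.$$
Now use (4.1).

(b) The minimum distance estimate of Yatracos (1985) selects $H$ from a finite set $\Gamma$ so that, with an absolute constant $C$,
$$E_G\|f_H-f_G\|\le3\min_{H'\in\Gamma}\|f_{H'}-f_G\|+C\{n^{-1}\log(2|\Gamma|)\}^{1/2}.$$
Choose $\Gamma$ nearly attaining $\varepsilon_n$, and use the rule $d_H$, taken to be 0 where $f_H=0$. By (4.1),
$$\int(d_H-d_G)^2f_G\,d\nu\le2\|g_H-g_G\|+2\|f_H-f_G\|\le4\tau(M)+2(M+1)\|f_H-f_G\|.$$
Taking expectations completes the proof. ∎

COROLLARY 4.1.1. *Under the same assumptions, the following are equivalent:*

1. *for some $r_n\to0$, a sequence of estimators has $B_n(G)-B(G)=O(r_n)$ at every prior;*
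2. *some sequence is a.o. uniformly over all priors;*
3. *$\lambda$ is continuous, and $f_G=f_H$ implies $g_G=g_H$.*

PROOF. By the theorem, each of the first two statements is equivalent to $\tau(M)\to0$. If $\tau(M)\to0$, the choice $\psi=1$ shows that $\lambda$ is a uniform limit of continuous functions. Also (4.1) shows that $f_\mu=0$ implies $g_\mu=0$.

Conversely, assume the third statement and suppose that $\tau(M)\not\to0$. By (4.1) there are measures $\mu_t$ with $\|\mu_t\|\le1$, $\|f_{\mu_t}\|\to0$ and $\inf_t\|g_{\mu_t}\|>0$. A subsequence converges weak* to some $\mu$. The maps $\theta\mapsto f_\theta$ and $\theta\mapsto\lambda(\theta)f_\theta$ are continuous in $L^1$ on a compact space. So $f_{\mu_t}\to f_\mu$ and $g_{\mu_t}\to g_\mu$ in norm along the subsequence. Then $f_\mu=0$ and $g_\mu\ne0$, a contradiction. ∎

COROLLARY 4.1.2. *Suppose in addition that $\Theta\subset\mathbb R^k$ and that $\theta\mapsto f_\theta$ is Hölder continuous in $L^1$. A rate $O(n^{-q})$ at every prior is attainable for some $q>0$ if and only if $\tau(M)=O(M^{-\gamma})$ for some $\gamma>0$. In that case a polynomial rate is also attainable uniformly in $G$.*

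PROOF. Take an $\eta$-net of $\Theta$ with $N=O(\eta^{-k})$ points. Let $\Gamma$ consist of the priors on this net whose weights are multiples of $1/\lceil N/\eta\rceil$. Then $\log|\Gamma|=O(N\log(N/\eta))$, and the approximation error is at most a constant times a positive power of $\eta$. Thus $\varepsilon_n$ decreases polynomially, and the theorem applies. ∎

These bounds decide whether a polynomial rate exists. They do not determine its best exponent.

**5. Examples.** Consider first Lin's example,
$$f_\theta(x)=\theta e^{-\theta x},\qquad x>0,\ \theta>0.$$

For $\lambda(\theta)=\theta$ and $W=1+\theta^p$, $p\ge0$, an a.o. sequence exists if and only if $p\ge2$. Indeed, $d_0=0$ satisfies (ii) when $p\ge2$. On the other hand, $\int\min(f_\theta,f_{2\theta})\,dx$ is a positive constant, so every rule has $R(d,\theta)+R(d,2\theta)\ge c\theta^2$. Lin's second moment is therefore the weakest power moment that can be assumed.

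For $\lambda(\theta)=\log\theta$, the rule $-\log x$ has constant finite risk, and one sequence is a.o. at all priors. There is also such a sequence for the indicator of $\{\theta>1\}$. By Corollary 4.1.1, however, no estimator of this indicator has a rate valid at every prior on $[\frac12,2]$. For the indicator of the rationals, no sequence is a.o. at all priors, although the marginal density determines the Bayes rule.

To see the effect of (3.9), fix $s\ge1$. Let $\lambda(\theta)=\theta^s$ at the integers and $\lambda(\theta)=\theta$ elsewhere, and let $W=1+\lambda^2$. Then $\lambda$ is of Baire class one and $w=1+\theta^2$. Away from the integers, $\lambda^2J_{a,b}\le1$. As $\theta\to\infty$,
$$J_{a,b}(\theta)\le w^{-2}\int f_\theta^2/f_a\,dx=O(\theta^{-3}).$$
Restricting (3.7) to $x\le1/\theta$ gives a lower bound of the same order, for every choice of $a$ and $b$. Hence an a.o. sequence exists on the class $\int\lambda^2dG<\infty$ if and only if $s\le\frac32$.

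We conclude by showing that (P2) cannot be dropped from Theorem 3.1. The construction uses an iterated limit, a device familiar from the study of weak* sequential closures.

Let the parameters be $0$, $j$ and $(j,t)$, for positive integers $j,t$, with the discrete topology. Let the sample points be $a$, $b_j$ and $c_{jt}$. With $e$ again denoting a unit mass, put
$$P_0=e_a,\qquad P_j=\Big(1-\frac1j\Big)e_a+\frac1je_{b_j},\qquad P_{(j,t)}=\Big(1-\frac1t\Big)e_{b_j}+\frac1te_{c_{jt}}.$$
The marginal determines the prior masses at $(j,t)$, then those at $j$, and then the mass at $0$. So the family is identifiable. Let $\lambda$ be the indicator of $0$. It is bounded and continuous, so (P1) and (i)–(iii) hold with $W=1$.

Suppose that $\{d_n\}$ is a.o. at all priors. We may take $0\le d_n\le1$. Then $T_n(G)=E_Gd_n(X)$ is an $L^1$-continuous function of $f_G$, and it converges to $G\{0\}$. Let
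$$F_M=\{G:|T_n(G)-T_M(G)|\le\tfrac18\text{ for all }n\ge M\}.$$
Apply Baire's theorem to the priors with $G\{0\}\ge\frac12$. Some $F_M$ contains a total variation ball about a prior $G_0$ with $p=G_0\{0\}>\frac12$.

For large $j$ and every $t$, this ball contains $G_0+(p/j)(e_{(j,t)}-e_0)$. As $t\to\infty$, the marginals of these priors converge to that of $H_j=G_0+p(e_j-e_0)$. Hence $H_j\in F_M$. Since $H_j\{0\}=0$, we get $T_M(H_j)\le\frac18$.

But $f_{H_j}\to f_{G_0}$ as $j\to\infty$, and $T_M(G_0)\ge p-\frac18>\frac38$. This contradicts the continuity of $T_M$. Thus identifiability does not ensure the existence of an a.o. sequence, even for a countable parameter space and a bounded loss.

## REFERENCES

[1] Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

[2] Datta, S. (1991). Asymptotic optimality of Bayes compound estimators in compact exponential families. *Ann. Statist.* **19** 354–365.

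[3] Deely, J. J. and Zimmer, W. J. (1976). Asymptotic optimality of the empirical Bayes procedure. *Ann. Statist.* **4** 576–580.

[4] Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

[5] Greenshtein, E. and Ritov, Y. (2026). Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516.

[6] Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. Roy. Statist. Soc. Ser. B* **70** 461–493.

[7] Johns, M. V. Jr. (1957). Non-parametric empirical Bayes procedures. *Ann. Math. Statist.* **28** 649–669.

[8] Kang, B., Polyanskiy, Y. and Teh, A. (2026). Function estimation in the empirical Bayes setting. arXiv:2601.18689.

[9] Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* **31** 140–150.

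[10] Lin, P.-E. (1975). Rates of convergence in empirical Bayes estimation problems: Continuous case. *Ann. Statist.* **3** 155–164.

[11] Liu, J. (2026). Sharp minimax rates for estimating Gaussian mixture scores under tail constraints. arXiv:2612.20249.

[12] Odell, E. and Rosenthal, H. P. (1975). A double-dual characterization of separable Banach spaces containing $\ell^1$. *Israel J. Math.* **20** 375–384.

[13] Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[14] Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

[15] Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Prob.* **1** 157–163.

[16] Robbins, H. (1964). The empirical Bayes approach to statistical decision problems. *Ann. Math. Statist.* **35** 1–20.

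[17] Rutherford, J. R. and Krutchkoff, R. G. (1969). $\varepsilon$ asymptotic optimality of empirical Bayes estimators. *Biometrika* **56** 220–223.

[18] Singh, R. S. (1979). Empirical Bayes estimation in Lebesgue-exponential families with rates near the best possible rate. *Ann. Statist.* **7** 890–902.

[19] Torres, S. (2026). Tweedie calculus. arXiv:2604.14486.

[20] Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.

[21] Zhang, C.-H. (1997). Empirical Bayes and compound estimation of normal means. *Statist. Sinica* **7** 181–193.
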